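\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}

\title{The turnpike property without cheap control for agent systems with power-law attraction in discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the explicit Euler discretization of a quadratic tracking problem for $N$ agents with interaction kernel $|x-y|^q$, $q>0$. For every step size the scheme is unstable for large data, and the cheap control condition fails. We prove that the remaining optimal cost nevertheless decays exponentially after a waiting time. The estimate holds for all step sizes $h\le\sqrt\gamma/2$, where $\gamma$ is the weight of the control. It is uniform in $h$, $N$, the dimension and the horizon, and it involves the initial state only through its mean-square distance to the target. The growth of the kernel alone does not explain this result. In one dimension we construct kernels whose ratio to $|x-y|^q$ is arbitrarily close to one and for which the continuous problem has a uniform turnpike, while along a sequence $h\to0$, $N\to\infty$ the discrete optimal states stay away from the target on horizons of order $1/h$.
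\end{abstract}

\section{Introduction}\label{sec:intro}

Systems of interacting agents are a standard description of swarming and opinion formation, see e.g. \cite{BDT}. When the agents are steered by a control, the size of the optimization problem grows with the number $N$ of agents and with the number of time steps. The turnpike property \cite{FG,TZ} removes part of this difficulty: on long horizons, the optimal solution spends most of its time near the solution of a static problem. To be useful for computations, it should hold with constants that do not deteriorate as $N$ grows or as the step size $h$ shrinks.

We consider agents $\psi_k(t)\in\R^d$ governed by
\begin{equation}\label{ode}
\frac{d}{dt}\psi_k=\frac1N\sum_{l=1}^NP(\psi_k,\psi_l)(\psi_l-\psi_k)+u_k,\qquad\psi_k(0)=\psi_k^0.
\end{equation}
For a target $\bar\psi\in\R^d$ and a weight $\gamma>0$, the controls minimize
\begin{equation}\label{cost}
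\int_0^T\frac1N\sum_{k=1}^N\big(|\psi_k-\bar\psi|^2+\gamma|u_k|^2\big)\,dt.
\end{equation}
The turnpike property with interior decay \cite{Gugat} was established for such systems in \cite{GHS}. Gugat, Herty, Liu and Segala \cite{GHLS} showed that, for bounded $P$, the explicit Euler discretization inherits it uniformly in $h$ and $N$. Herty and Zhou \cite{HZ} obtained exponential estimates in continuous time for globally Lipschitz forces. Cassini and Segala \cite{CS} treated noise and exponential integrators, again for bounded $P$. These proofs all rest on the cheap control condition, which bounds the optimal value in terms of the initial distance to the target. The mean-field theorems of \cite{BCST} concern continuous time and proceed by linearization at a stationary solution.

The experiments in \cite{GHLS} use the unbounded kernels $|x-y|^2$ and $|x-y|$. For $P=|x-y|^q$ the Euler scheme is only conditionally stable. If $N=2$ and $u=0$, one step multiplies the distance $r$ of the agents by $|1-hr^q|$, so the iteration explodes when $hr^q>2$. The data of those experiments lie in the stable range. The turnpike estimates, however, measure data in mean square, and a state of mean square one may contain agents at distance of order $\sqrt N$. No step size is stable for all such states and all $N$. In simulations without control this mechanism causes the divergence of the Euler--Maruyama method \cite{HJK} and the effect called particle corruption \cite{RES}. We therefore ask: \emph{does the discrete optimal control problem keep a uniform turnpike when the underlying scheme is unstable?}

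For $P=|x-y|^q$ the answer is yes, for every $q>0$ and $h\le\sqrt\gamma/2$, with exponential decay after a waiting time of order $\sqrt\gamma$ (Theorem \ref{thm:main}). This holds although the optimal value is unbounded in $N$ on data of mean square one (Lemma \ref{lem:nocheap}). For suitable kernels between $(1-\varepsilon)|x-y|^q$ and $(1+\varepsilon)|x-y|^q$ the answer is no in the joint limit $h\to0$, $N\to\infty$, although the continuous problem keeps its turnpike (Theorem \ref{thm:counter}). The two cases differ in the behavior of the spurious orbits of period two, a classical artifact of time discretization \cite{IPS}. For exact powers these orbits can be left at almost no cost. After the perturbation they can be attracting, and it is then optimal to stay near them.

Section \ref{sec:problem} states the problem and the results. Section \ref{sec:turnpike} proves the turnpike estimate from a contraction property of large distances, a dissipation inequality and a substitute for cheap control. The counterexample is given in Section \ref{sec:counter}.

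\section{The discrete-time optimal control problem}\label{sec:problem}

A state is an element $x=(x_1,\dots,x_N)$ of $(\R^d)^N$, and we write $x_{kl}=x_k-x_l$. Averages are denoted by $\E_l=N^{-1}\sum_l$ and $\E_{kl}=N^{-2}\sum_{k,l}$. A condition after a semicolon restricts the sum without changing its normalization. We set $\langle x,y\rangle=\E_k\,x_k\cdot y_k$ and $\|x\|^2=\langle x,x\rangle$. A state is centered if $\E_kx_k=0$, and then $\E_{kl}|x_{kl}|^2=2\|x\|^2$.

Let $t_i=ih$ and $T=Mh$. The problem of \cite{GHLS} is
\begin{equation}\label{Q}
\begin{gathered}
\min_u\ \sum_{i=0}^{M-1}h\,g(\psi^i,u^i),\qquad g(\psi,u)=\|\psi-\bar\psi\|^2+\gamma\|u\|^2,\\
\psi_k^{i+1}=\psi_k^i+h\,\E_l\,P(\psi_k^i,\psi_l^i)(\psi_l^i-\psi_k^i)+hu_k^i,\qquad\psi^0\text{ given}.
\end{gathered}
\end{equation}
For continuous $P$ the cost is continuous and coercive in $u$, so minimizers exist. We do not assume that they are unique. The optimal static pair is $\psi_k=\bar\psi$, $u_k=0$. Up to factors depending on $\gamma$, the uniform estimate of \cite{GHLS} for bounded kernels gives the following property.

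\begin{definition}\label{def:turnpike}
Problem \eqref{Q} has the uniform turnpike property with interior decay if there are $\lambda\in(0,1)$ and $h_0,T_0,\tilde C>0$ such that
\begin{equation}\label{interior}
\sum_{i=\lfloor(1-\lambda)M\rfloor}^{M-1}h\,g(\psi^i,u^i)\le\tilde C
\end{equation}
for all $N$, $h\le h_0$, $T\ge T_0$ and all optimal pairs with $\|\psi^0-\bar\psi\|\le1$.
\end{definition}

The first theorem implies this property for power kernels, for every $\lambda$ and with a bound that is exponentially small in $T$. Its proof is completed in Section \ref{sec:proof}.

\begin{theorem}\label{thm:main}
Let $P(x,y)=|x-y|^q$ with $q>0$. There are constants $\tau,C,c>0$, depending only on $q$, with the following property. Let $N,d,M\ge1$, $\gamma>0$ and $0<h\le\sqrt\gamma/2$. Let $\psi^0$ be arbitrary, and put $R^2=\|\psi^0-\bar\psi\|^2+\gamma^{-1/q}$. Then every optimal pair of \eqref{Q} satisfies
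\begin{align}
\sum_{i=j}^{M-1}h\,g(\psi^i,u^i)&\le C\sqrt\gamma\,R^2e^{-ct_j/\sqrt\gamma}&&\text{if }\ \tau\sqrt\gamma\le t_j\le T,\label{main1}\\
\|\psi^j-\bar\psi\|^2&\le CR^2e^{-ct_j/\sqrt\gamma}&&\text{if }\ \tau\sqrt\gamma\le t_j\le T-\tau h\log(\sqrt\gamma/h).\label{main2}
\end{align}
\end{theorem}

No condition links $h$ to $N$ or to the initial state. The second theorem shows that two-sided bounds on $P$ cannot replace its exact form.

\begin{theorem}\label{thm:counter}
Let $d=1$, $q>0$ and $\varepsilon\in(0,1)$. There is a continuous symmetric kernel with
\[
(1-\varepsilon)|x-y|^q\le P(x,y)\le(1+\varepsilon)|x-y|^q
\]
and $P(x,y)(x-y)=f(x-y)$ for an odd increasing $f\in C^1(\R)$, such that the following holds.
\begin{enumerate}
\item[(i)] For all $N,T,\gamma,\psi^0$ and $t\le T$, every optimal pair of the continuous problem \eqref{ode}--\eqref{cost} satisfies $\int_t^Tg(\psi,u)\le\sqrt\gamma\,e^{-t/\sqrt\gamma}\|\psi^0-\bar\psi\|^2$.
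\item[(ii)] There are $c_1>0$, step sizes $h_\nu\to0$, numbers of agents $N_\nu$ of order $h_\nu^{-2/q}$, and initial states with $\frac12\le\|\psi^0-\bar\psi\|^2\le1$ such that, for all $\gamma>0$ and $T=Mh_\nu\le c_1\gamma/h_\nu$, every optimal pair of \eqref{Q} satisfies
\[
\|\psi^i-\bar\psi\|\ge\tfrac12\|\psi^0-\bar\psi\|,\qquad i=0,\dots,M.
\]
\end{enumerate}
\end{theorem}

In case (ii) the sum in \eqref{interior} is at least $\lambda T/8$, so the property of Definition \ref{def:turnpike} fails.

We now normalize the problem for $P=|x-y|^q$. The interaction is translation invariant and has mean zero. Hence dynamics and cost split into a linear-quadratic problem for the mean and a problem for the centered part. For the latter we put
\[
x^i=h^{1/q}(\psi^i-\E_k\psi^i_k),\quad w^i=h^{1+1/q}(u^i-\E_ku^i_k),\quad\kappa=h/\sqrt\gamma,\quad B=\|x^0\|^2.
\]
With $\varphi(z)=|z|^{q+2}/(q+2)$, let
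\[
W(x)=\tfrac12\E_{kl}\varphi(x_{kl}),\qquad G(x)_k=\E_l\nabla\varphi(x_{kl}),\qquad F(x)=x-G(x).
\]
Then $\langle G(x),y\rangle=\frac12\E_{kl}\nabla\varphi(x_{kl})\cdot y_{kl}$, so $G$ is the gradient of $W$. The dynamics and the remaining cost become
\begin{equation}\label{scaled}
x^{i+1}=F(x^i)+w^i,\qquad V_j=\sum_{i=j}^{M-1}\big(\kappa^2\|x^i\|^2+\|w^i\|^2\big).
\end{equation}
In the original variables, the remaining cost of the centered part is $\gamma h^{-1-2/q}V_j$.

Every sequence of states is a trajectory of \eqref{scaled} for exactly one control. Centering a trajectory does not increase its cost. Thus an optimal $x$ may be compared with any sequence that starts at $x^0$, centered or not. Differentiating the cost with respect to $x^i$ gives $w^{M-1}=0$ and
\begin{equation}\label{EL}
F(x^{i-1})=(1+\kappa^2)x^i-\big(I-H(x^i)\big)w^i,\qquad1\le i\le M-1,
\end{equation}
where $H=DG$ is the symmetric operator $(H(x)z)_k=\E_lD^2\varphi(x_{kl})z_{kl}$.

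The cheap control estimate of \cite{GHLS} bounds the optimal value by $C\|\psi^0-\bar\psi\|^2$ with $C$ independent of $N$. It is false here for every $h$. In particular, \eqref{main1} cannot hold for $j=0$.

\begin{lemma}\label{lem:nocheap}
Let $P=|x-y|^q$ and $N,M\ge2$. There is an initial state with $\|\psi^0-\bar\psi\|=1$ whose optimal value is at least $\frac{\gamma h}{\gamma+h^2}\big(h(N/2)^{q/2}-1\big)_+^2$.
\end{lemma}

\begin{proof}
Take $\psi^0-\bar\psi=\sqrt{N/2}\,(e,-e,0,\dots,0)$ with $|e|=1$. Then $B=h^{2/q}$ and $G(x^0)=\beta x^0$ with $\beta\ge h(N/2)^{q/2}$. The claim follows from
\[
V_0\ge\|x^1-F(x^0)\|^2+\kappa^2\|x^1\|^2\ge\frac{\kappa^2}{1+\kappa^2}\|F(x^0)\|^2=\frac{\kappa^2}{1+\kappa^2}(\beta-1)^2B.\qedhere
\]
\end{proof}

\section{The turnpike property with interior decay}\label{sec:turnpike}

In this section $(x^i,w^i)$ is an optimal trajectory of \eqref{scaled} and $\kappa\le\frac12$. Positive constants $c,C$ depend only on $q$ and may change from line to line. We use the exponents and midpoints
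\[
p=2q+2,\qquad\eta=q/p,\qquad s=1+2/q,\qquad m^i=\tfrac12(x^i+x^{i+1}).
\]
The uncontrolled scheme contracts small states slowly and amplifies large ones. In between lie the orbits $x\mapsto-x\mapsto x$ with $G(x)=2x$, on which $m^i=0$. We first show that the optimal control removes large distances, and then that it need not stay near these orbits.

\subsection{Estimates for the interaction}

We have $|D^n\varphi(z)|\le C|z|^{q+2-n}$ for $z\ne0$ and $n\le4$, as well as
\begin{gather}
|z|^qI\le D^2\varphi(z)\le(q+1)|z|^qI,\qquad|D^2\varphi(y)-D^2\varphi(z)|\le C(|y|+|z|)^{q-1}|y-z|,\label{el1}\\
\int_0^1(1-t)\,|y+t(z-y)|^\nu\,dt\ge c\,(|y|+|z|)^\nu,\qquad\nu\in\{q,2q\}.\label{el2}
\end{gather}
The second bound in \eqref{el1} follows from the mean value theorem if $4|y-z|\le|y|+|z|$, and from the first bound otherwise. For \eqref{el2}, integrate over the quarter of the segment next to the endpoint of larger norm.

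We say that a symmetric matrix $S$ has \emph{size} $\beta$ if $\beta I\le S\le(q+1)\beta I$. Given a state $x$, let $\Gamma(\xi)=\E_l\nabla\varphi(\xi-x_l)$, so that $G(x)_k=\Gamma(x_k)$. By \eqref{el1} and \eqref{el2} there is $c_0=c_0(q)\in(0,1]$ such that
\begin{equation}\label{mv}
\Gamma(\xi)-\Gamma(\xi')=S(\xi-\xi'),\qquad S\text{ of size }\beta\in[c_0a,a],
\end{equation}
where $a=\E_l(|\xi-x_l|+|\xi'-x_l|)^q\ge|\xi-\xi'|^q$. To a pair $(k,j)$ of agents in the state $x$ we attach
\[
\delta=|x_{kj}|,\qquad r_l=|x_{kl}|+|x_{jl}|\ge\delta,\qquad a=\E_lr_l^q,\qquad A=\E_lr_l^{2q}\ge a^2.
\]
The product $\delta r_l^{q-1}$ is read as $0$ if $\delta=0$.

\begin{lemma}\label{lem:inter}
If $S$ has size $\beta$ and $z\in\R^d\setminus\{0\}$, then
\begin{equation}\label{cone}
D^3\varphi(z)[Sz,e,e]\ge c\beta|z|^q|e|^2\qquad\text{for all }e\in\R^d.
\end{equation}
For all states $x,z$ and every pair $(k,j)$,
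\begin{gather}
|(H(x)z)_{kj}|\le Ca|z_{kj}|+C\delta\,\E_lr_l^{q-1}|z_{jl}|,\label{Hz}\\
cA\delta\le|(H(x)G(x))_{kj}|\le CA\delta.\label{HG}
\end{gather}
\end{lemma}

\begin{proof}
For \eqref{cone} we may assume $|z|=\beta=1$. Write $Sz=\alpha z+b$ and $e=tz+e'$ with $b,e'\perp z$. Differentiation gives
\[
D^3\varphi(z)[Sz,e,e]=q\alpha\big((q+1)t^2+|e'|^2\big)+2qt\,b\cdot e'.
\]
We have $\alpha\ge1$, and $(S-I)((q+1)I-S)\ge0$ yields $|b|^2\le(\alpha-1)(q+1-\alpha)\le q\alpha^2$. So the second term is in modulus at most $\sqrt{q/(q+1)}$ times the first. This proves \eqref{cone}.

Inequality \eqref{Hz} follows from \eqref{el1} and
\[
(H(x)z)_{kj}=\E_lD^2\varphi(x_{kl})z_{kj}+\E_l\big(D^2\varphi(x_{kl})-D^2\varphi(x_{jl})\big)z_{jl}.
\]
By \eqref{mv}, $|G(x)_{kj}|\le Ca\delta$ and $|G(x)_{jl}|\le C(a+r_l^q)r_l$. Inserting these bounds in \eqref{Hz} gives the upper bound in \eqref{HG}.

For the lower bound let $\Phi(\xi)=\E_lD^2\varphi(\xi-x_l)(\Gamma(\xi)-\Gamma(x_l))$, so that $(H(x)G(x))_k=\Phi(x_k)$. The map $\Phi$ is $C^1$, because the derivative of the $l$-th term is $O(|\xi-x_l|^q)$ near $x_l$. By \eqref{mv} and \eqref{cone},
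\[
e\cdot D\Phi(\xi)e=\E_lD^3\varphi(\xi-x_l)[\Gamma(\xi)-\Gamma(x_l),e,e]+|D\Gamma(\xi)e|^2\ge c\,\E_l|\xi-x_l|^{2q}|e|^2.
\]
Integration from $x_j$ to $x_k$ and \eqref{el2} give $(\Phi(x_k)-\Phi(x_j))\cdot x_{kj}\ge cA\delta^2$.
\end{proof}

\subsection{The contraction of large distances}

The next lemma analyzes one step of the optimality system \eqref{EL}.

\begin{lemma}\label{lem:step}
Let $K\ge2$ and $\theta\in(0,1]$, and let the states $y,x,z$ satisfy
\begin{equation}\label{hyp}
F(y)=(1+\kappa^2)x-\theta\big(I-H(x)\big)\big(G(x)+z\big),\qquad|z_{kl}|\le K+2|x_{kl}|\ \text{ for all }k,l.
\end{equation}
Fix a pair $(k,j)$. Let $\delta,r_l,a,A$ refer to $x$, let $\delta^-,a^-$ refer to $y$, and put $\hat A=\E_l(K+r_l)^{2q}$. Then, with constants independent of $K$ and $\theta$,
\begin{gather}
1+a^-\le C\hat A^{1-1/p},\label{stepa}\\
\theta A\delta\le C\hat A^{1-1/p}\delta^-+C\delta+C\theta\big(a\delta+(1+a)|z_{kj}|+K\delta\,\E_lr_l^{q-1}\big).\label{stepb}
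\end{gather}
Moreover, there is $C_1=C_1(q)$ such that
\begin{equation}\label{stepc}
\theta K^\eta\ge C_1\ \text{ and }\ \delta\ge K/2\qquad\Longrightarrow\qquad\delta^{1+\eta}\le\delta^-.
\end{equation}
\end{lemma}

\begin{proof}
Estimating each term of \eqref{hyp} by \eqref{mv}, \eqref{Hz} and \eqref{HG}, and using $\delta r_l^{q-1}\le r_l^q$, we obtain $|F(y)_{kj}|\le C(K+\delta)\hat A$. This bound holds for every pair, and we apply it to $(k,l)$. With $U_l=\hat A+(K+r_l)^{2q}\ge1$, the quantity $\hat A$ of that pair is at most $CU_l$. Hence
\[
c_0|y_{kl}|^{q+1}-|y_{kl}|\le|F(y)_{kl}|\le CU_l^{1+1/(2q)},\qquad\text{so that}\qquad|y_{kl}|^q\le CU_l^{1-1/p}.
\]
The same holds for $y_{jl}$. Since $\E_lU_l=2\hat A$, Jensen's inequality gives \eqref{stepa}.

For \eqref{stepb}, solve \eqref{hyp} for $\theta H(x)G(x)$. Then use the lower bound in \eqref{HG}, together with \eqref{Hz}, the estimate $|F(y)_{kj}|\le C(1+a^-)\delta^-$ and \eqref{stepa}.

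If $\delta\ge K/2$, then $K\le2r_l$, $\hat A\le CA$, $|z_{kj}|\le4\delta$ and $A\ge(K/2)^qa\ge(K/2)^{2q}$. Thus \eqref{stepb} implies
\[
\theta A\delta\le CA^{1-1/p}\delta^-+C\big(\theta^{-1}K^{-2q}+K^{-q}\big)\theta A\delta.
\]
As $\eta<q$, the last term can be absorbed when $C_1$ is large. We get $\theta\delta^{1+2\eta}\le\theta A^{1/p}\delta\le C\delta^-$. Since $\theta\delta^\eta\ge C_1/2$, this proves \eqref{stepc} for large $C_1$.
\end{proof}

From now on we fix $K=\max\{2,C_1^{1/\eta}\}$ and an integer $L=L(q)\ge1$ such that $2(1+\eta)^i\ge p+i$ for all $i\ge L$.

\begin{lemma}\label{lem:large}
There is a positive integer $\ell\le C\log(1/\kappa)$ such that the following holds with $M'=M-\ell$. For $1\le i\le M'$, the states $(y,x,z)=(x^{i-1},x^i,x^{i+1}-x^i)$ satisfy \eqref{hyp} with $\theta=1$, and
\begin{equation}\label{mono}
|x^i_{kl}|\le\max\{K,|x^{i-1}_{kl}|\}\qquad\text{for all }k,l.
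\end{equation}
For $L\le i\le M'$,
\begin{equation}\label{Z}
Z_i:=\E_{kl}\big[|x^i_{kl}|^p;\ |x^i_{kl}|>K\big]\le2^{1-i}B.
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta_0=\kappa^2/(1+\kappa^2)$, let $\nu\ge1$ be the least integer with $2^{\nu\eta}\theta_0\ge1$, and put $\ell=\nu+2$. We may assume $M'\ge1$, and we argue backwards in time.

Equation \eqref{EL} for $i=M-1$ gives $w^{M-2}=\theta_0(G(x^{M-2})-x^{M-2})$. So at $i=M-2$ it has the form \eqref{hyp}, with $\theta=\theta_0$, $z=-x^{M-2}$ and $2^\nu K$ in place of $K$.

Suppose that \eqref{hyp} holds for $(y,x)=(x^{i-1},x^i)$ with parameters $\theta,K'$ such that $\theta K'^\eta\ge C_1$. By \eqref{stepc}, $|x^i_{kl}|\le K'/2+|x^{i-1}_{kl}|$ for all pairs. Since $w^{i-1}=G(x^{i-1})+x^i-x^{i-1}$, condition \eqref{hyp} then holds at the index $i-1$, with $\theta=1$, $z=x^i-x^{i-1}$ and the parameter $\max\{K'/2,K\}$. After $\nu$ steps this parameter equals $K$. This proves the first assertion, and \eqref{mono} follows from \eqref{stepc}.

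If $|x^i_{kl}|>K$ and $L\le i\le M'$, iterating \eqref{stepc} gives $|x^0_{kl}|^2\ge|x^i_{kl}|^{2(1+\eta)^i}\ge2^i|x^i_{kl}|^p$. Averaging yields \eqref{Z}.
\end{proof}

\subsection{The initial layer}

Lemma \ref{lem:large} does not exclude that a few distant agents throw all the others into an oscillation of amplitude one. In the original variables this amplitude would be $h^{-1/q}$. We rule it out by using minimality. Fix $r_0>0$ with $(q+1)(2r_0)^q=\frac12$.

\begin{lemma}\label{lem:layer}
Let $M'\ge L+1$. Then $V_L\le CB$, and
\begin{equation}\label{layer}
\|x^i\|^2\le C\big(B+\min\{1,\|m^i\|^2\}\big),\qquad L\le i\le M'.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{Z}, $\|G(x^L)\|^2\le\E_{kl}|x^L_{kl}|^p\le C(\|x^L\|^2+B)$. Comparing with the trajectory that jumps from $x^L$ to $0$ and stays there, we find
\begin{equation}\label{jump}
V_L\le C(\|x^L\|^2+B).
\end{equation}
By \eqref{mono}, $\|x^i\|^2\le K^2+B$ for $i\le M'$. Hence the lemma holds if $B$ exceeds a fixed number $B_*>0$. We assume $B\le B_*\le\frac12$, where $B_*=B_*(q)$ will be chosen small. The constants below do not depend on this choice.

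\emph{Step 1: collapsing the core.} Let $\cC=\{k:|x^0_k|\le1\}$ be the core and $\cO$ its complement. Then $\mu:=|\cO|/N\le B$. By \eqref{mono}, the core has diameter at most $K$ at all times $i\le M'$. Let $\Pi$ be the orthogonal projection onto the centered states supported in $\cC$. It satisfies
\begin{equation}\label{proj}
2(1-\mu)\|\Pi y\|^2=\E_{kl}\big[|y_{kl}|^2;\ k,l\in\cC\big].
\end{equation}
Let $\xi^i$ be the barycenter of the core at time $i$, and put
\[
v^i=\Pi x^i,\qquad z^i_l=\xi^i-x^i_l,\qquad\Lambda_i=\E_l[|z_l^i|^{2q};\,l\in\cO],\qquad\Omega_i=1+\E_l[|z^i_l|^q;\,l\in\cO].
\]
Then $|v^i_k|\le K$ and $\Omega_i\le1+\sqrt{\mu\Lambda_i}$. From \eqref{mono} and \eqref{Z} we obtain
\begin{equation}\label{zbound}
|z^{i+1}_l|\le|z^i_l|+2K\quad(i<M'),\qquad\E_l\big[|z^i_l|^2+|z^i_l|^p;\ l\in\cO\big]\le CB\quad(L\le i\le M').
\end{equation}
We claim that
\begin{equation}\label{collapse}
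\|v^{j+1}\|\le C\big(\Omega_j\|v^j\|+\sqrt B\big),\qquad0\le j\le L.
\end{equation}
Compare with the trajectory given by $y^i=x^i$ for $i\le j$, by $y^i=x^i-v^i$ for $j<i\le L+1$, and by $y^i=0$ afterwards. Denote its control by $\tilde w$. We have $\|y^i\|\le\|x^i\|$ for all $i$, and $\|\tilde w^{L+1}\|^2=\|F(y^{L+1})\|^2\le CB$ by \eqref{zbound}. Since $\tilde w^j=w^j-v^{j+1}$, the relations \eqref{mv} and \eqref{proj} give
\begin{equation}\label{firststep}
\|w^j\|^2-\|\tilde w^j\|^2=\|v^{j+1}\|^2-2\langle\Pi F(x^j),v^{j+1}\rangle\ge\|v^{j+1}\|^2-C\Omega_j\|v^j\|\|v^{j+1}\|.
\end{equation}

Now let $j<i\le L$. Then $w^i-\tilde w^i=v^{i+1}-v^i+G(x^i)-G(y^i)$. The control $\tilde w^i$ is constant on $\cC$ and therefore orthogonal to $v^i$ and $v^{i+1}$. Consequently
\[
\|w^i\|^2-\|\tilde w^i\|^2\ge2\langle\tilde w^i,G(x^i)-G(y^i)\rangle=2\,\E_{kl}\big[\chi_l(v^i_k)-\chi_l(0);\ k\in\cC,\ l\in\cO\big].
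\]
Here $\chi_l(v)=\omega_l\cdot\nabla\varphi(z^i_l+v)$, and $\omega_l$ is the common value of $\tilde w^i_{kl}$ for $k\in\cC$. By \eqref{mv} for the state $y^i$,
\[
\omega_l=z^{i+1}_l-z^i_l+S_lz^i_l,\qquad S_l\text{ of size }\beta_l,\qquad c_0|z^i_l|^q\le\beta_l\le C(\Omega_i+|z^i_l|^q).
\]
Let $K_1=K_1(q)\ge2K$ be large. If $|z^i_l|\ge K_1$ and $|v|\le K$, then \eqref{cone}, \eqref{zbound} and the bounds on $D^3\varphi$ and $D^4\varphi$ yield
\[
D^2\chi_l(v)\ge\big(c\beta_l|z_l^i|^q-C\beta_l|z_l^i|^{q-1}-C|z_l^i|^q\big)I\ge c|z^i_l|^{2q}I.
\]
As $v^i$ has mean zero on $\cC$, it follows that $\E_k[\chi_l(v^i_k)-\chi_l(0);\,k\in\cC]\ge c|z_l^i|^{2q}\|v^i\|^2$. If $|z^i_l|<K_1$, we simply use $|\chi_l(v^i_k)-\chi_l(0)|\le C\Omega_i|v^i_k|$. Altogether,
\begin{equation}\label{midstep}
\|w^i\|^2-\|\tilde w^i\|^2\ge c(\Lambda_i-\mu K_1^{2q})\|v^i\|^2-C\mu\big(1+\sqrt{\Lambda_i}\big)\|v^i\|\ge-C\mu,
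\end{equation}
by Young's inequality and $\|v^i\|\le K$. Summing \eqref{firststep} and \eqref{midstep} and using optimality, we get $\|v^{j+1}\|^2\le C\Omega_j\|v^j\|\|v^{j+1}\|+CB$. This proves \eqref{collapse}.

\emph{Step 2: removing the factor $\Omega_j$.} We show that
\begin{equation}\label{vrec}
\|v^j\|\le C\big(\|v^{j-1}\|+\sqrt B\big),\qquad1\le j\le L.
\end{equation}
If $\Omega_{j-1}$ is at most a constant $\Omega_*=\Omega_*(q)$, this is \eqref{collapse}. For $q\le2$ that is always the case, because $|z_l^{j-1}|^q\le C|x^0_l|^2$ on $\cO$ by \eqref{zbound}.

Let $q>2$ and $\Omega_{j-1}>\Omega_*$. We apply Lemma \ref{lem:step} at time $j$ to the pairs in $\cC$. For these pairs, $1+a^-$ is comparable to $\Omega_{j-1}$, $1+a$ is comparable to $\Omega_j$, and $1+A$ and $\hat A$ are comparable to $1+\Lambda_j$. If $\Omega_*$ is large, \eqref{stepa} shows that $\Lambda_j\ge c\Omega_*$, so that $A$ and $\hat A$ are comparable to $\Lambda_j$. Since $\E_lr_l^{q-1}\le1+a$, inequality \eqref{stepb} gives
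\[
\Lambda_j|x^j_{kl}|\le C\Lambda_j|x^{j-1}_{kl}|+C\Omega_j\big(|x^j_{kl}|+|x^{j+1}_{kl}|\big),\qquad k,l\in\cC.
\]
With \eqref{proj} and \eqref{collapse} we conclude that
\[
\|v^j\|\le C\|v^{j-1}\|+C\frac{\Omega_j^2}{\Lambda_j}\big(\|v^j\|+\sqrt B\big),\qquad\frac{\Omega_j^2}{\Lambda_j}\le\frac2{\Lambda_j}+2\mu,
\]
where $C$ does not depend on $\Omega_*$. For large $\Omega_*$ and small $B_*$ this implies \eqref{vrec}.

Since $\|v^0\|^2\le B$, we obtain $\|v^L\|^2\le CB$. Then $\|x^L\|^2\le\E_k|x^L_k-\xi^L|^2\le CB$ by \eqref{zbound}, and $V_L\le CB$ by \eqref{jump}.

\emph{Step 3: most agents stay in the stable range.} Let $\cG$ be the set of agents with $|x^L_k|\le r_0/2$ and $|w^i_k|\le c_0r_0^{q+1}/2$ for all $i\ge L$. The proportion of the other agents is at most $C(\|x^L\|^2+V_L)\le CB$, which is below $\frac12$ for small $B_*$. By \eqref{Z},
\begin{equation}\label{bad}
\E_{kl}\big[1+|x^i_{kl}|^p;\ l\notin\cG\big]\le CB,\qquad L\le i\le M'.
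\end{equation}
We show by induction that $\cG$ has diameter at most $r_0$ at these times. This is clear for $i=L$. Suppose it holds at time $i$, and let $k,j\in\cG$. We have $r_l\le2r_0+2|x^i_{k'l}|$ for every $k'\in\cG$. Averaging over $k'$ and using \eqref{bad} for $l\notin\cG$ gives $a\le(2r_0)^q+CB$. For small $B_*$, \eqref{mv} therefore yields
\begin{equation}\label{goodpair}
x^{i+1}_{kj}=(I-S)x^i_{kj}+w^i_{kj},\qquad c_0|x^i_{kj}|^qI\le S\le I.
\end{equation}
The function $r-c_0r^{q+1}$ increases on $[0,r_0]$, and $|w^i_{kj}|\le c_0r_0^{q+1}$. Hence $|x^{i+1}_{kj}|\le r_0$, which completes the induction.

Finally, \eqref{goodpair} gives $2m^i_{kj}=(2I-S)x^i_{kj}+w^i_{kj}$, so $|x^i_{kj}|\le2|m^i_{kj}|+|w^i_{kj}|$ on $\cG$. Together with \eqref{bad} and $\|w^i\|^2\le V_L\le CB$, this shows $\|x^i\|^2\le C(B+\|m^i\|^2)$.
\end{proof}

\subsection{The dissipation inequality}

The potential $W$ need not decrease along the Euler scheme. We use instead $\cE(x)=\|x\|^2-W(x)$, together with
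\[
D_i=\E_{kl}\big(|x^i_{kl}|+|x^{i+1}_{kl}|\big)^q|m^i_{kl}|^2\ \ge\ \|m^i\|^{q+2}.
\]
For $w=0$ the sequence $(-1)^ix^i$ is a gradient descent for $\cE$, and the next lemma is a form of the usual descent inequality.

\begin{lemma}\label{lem:diss}
For $0\le i\le M-1$ we have $\cE(x^{i+1})+cD_i\le\cE(x^i)+2\langle m^i,w^i\rangle$.
\end{lemma}

\begin{proof}
The function $W$ is even and $-x^{i+1}=x^i-2m^i$. Taylor's formula with \eqref{el1} and \eqref{el2} gives $W(x^{i+1})\ge W(x^i)-2\langle G(x^i),m^i\rangle+cD_i$. Subtract this from $\|x^{i+1}\|^2=\|x^i\|^2+2\langle m^i,w^i-G(x^i)\rangle$.
\end{proof}

\subsection{A substitute for the cheap control condition}

If $G(x)=2x$, homogeneity gives $F(\sigma x)=-(2\sigma^{q+1}-\sigma)x$ for $\sigma\ge0$. So there is an uncontrolled path that leaves the orbit $\{x,-x\}$ and ends at $0$. We use the same scalar profile to remove the oscillating part of the optimal trajectory.

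The map $\sigma\mapsto2\sigma^{q+1}-\sigma$ is a convex increasing bijection from $[2^{-1/q},1]$ onto $[0,1]$. Let $\sigma_0=0$, and let $\sigma_{n+1}$ be the preimage of $\sigma_n$. By convexity, $1-\sigma_n\le\rho^n$ with $\rho=1-2^{-1/q}$. We put
\[
Q_i=\E_{kl}\big(|x^i_{kl}|+|x^{i+1}_{kl}|\big)^{2q}|m^i_{kl}|^2,\qquad X_i=\|x^i\|^2+\|x^{i+1}\|^2.
\]

\begin{lemma}\label{lem:cut}
For $0\le i_0<j\le M-1$,
\begin{equation}\label{cut}
V_j\le C\sum_{i=i_0}^j\rho^{j-i}\big(\|w^i\|^2+Q_i+\kappa X_i\big)+C\rho^{j-i_0}X_{i_0+1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $y^i=x^i$ for $i\le i_0$, and $y^i=\sigma_{j-i}x^i+(1-\sigma_{j-i})m^i$ for $i_0<i\le j$. In particular $y^j=m^j$. Denote the control of $y$ by $\tilde w$.

For $i_0<i<j$, write $\sigma=\sigma_{j-i}$ and $\sigma'=\sigma_{j-i-1}=2\sigma^{q+1}-\sigma$. From $G(\sigma x^i)=\sigma^{q+1}(w^i+x^i-x^{i+1})$ we get $\sigma'x^{i+1}-\sigma x^i+G(\sigma x^i)=\sigma^{q+1}w^i+(\sigma'-\sigma)m^i$. Hence
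\[
\tilde w^i=\sigma^{q+1}w^i+(1-\sigma')(m^{i+1}-m^i)+G(y^i)-G(\sigma x^i).
\]
Here $2(m^{i+1}-m^i)=w^i+w^{i+1}-G(x^i)+G(-x^{i+1})$. By \eqref{el1} and Jensen's inequality,
\[
\|G(x^i)-G(-x^{i+1})\|^2\le CQ_i,\qquad\|G(y^i)-G(\sigma x^i)\|^2\le C(1-\sigma)^2Q_i.
\]
It follows that
\[
\|\tilde w^i\|^2\le\|w^i\|^2+C\rho^{j-i}\big(\|w^i\|^2+\|w^{i+1}\|^2+Q_i\big),\qquad\|y^i\|^2\le\|x^i\|^2+C\rho^{j-i}X_i.
\]
Since $\tilde w^{i_0}=w^{i_0}+y^{i_0+1}-x^{i_0+1}$, we also have $\|\tilde w^{i_0}\|^2\le\|w^{i_0}\|^2+C\rho^{j-i_0}(\|w^{i_0}\|^2+X_{i_0+1})$. So before time $j$, the cost of $y$ exceeds that of $x$ by at most the right-hand side of \eqref{cut}. By optimality it suffices to continue $y$ from $m^j$ at a cost of at most $C(Q_j+\kappa X_j)$.

Set $y^{j+1}_k=m^j_k$ if $|m^j_k|\le r_0$, and $y^{j+1}_k=0$ otherwise. As $m^j$ is centered,
\[
\|\tilde w^j\|^2\le C\,\E_k|m^j_k|^p+2\|G(m^j)\|^2\le C\,\E_{kl}|m^j_{kl}|^p\le CQ_j.
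\]
For $i>j$ use the feedback $\tilde w^i=-\kappa y^i$, which gives
\[
y^{i+1}_k=\big(1-\kappa-\E_l|y^i_{kl}|^q\big)y^i_k+\E_l|y^i_{kl}|^qy^i_l.
\]
As long as $\max_k|y^i_k|\le r_0$, the coefficients form a symmetric nonnegative matrix with row sums $1-\kappa$. Thus both $\max_k|y^i_k|$ and $\|y^i\|$ contract by the factor $1-\kappa$ in every step. The cost after time $j$ is at most $2\kappa\|m^j\|^2$.
\end{proof}

Lemmas \ref{lem:diss} and \ref{lem:cut} combine to an estimate of Caccioppoli type. Let $n=\lceil2/\kappa\rceil$, so that $4\le n\le3/\kappa$.

\begin{lemma}\label{lem:cacc}
Let $L\le i_0\le M'-n$, $J=\{i_0,\dots,i_0+n-1\}$ and $\zeta_i=\min\{i-i_0,\ i_0+n-1-i\}$. Then
\begin{equation}\label{cacc}
n^{s+1}V_{i_0+n}+\sum_{i\in J}\zeta_i^sD_i\le CY,\qquad Y=\sum_{i\in J}\big((1+\zeta_i)^{s-1}\|x^i\|^2+\|w^i\|^2\big)+2^{-i_0}B.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Sigma_V=\sum_J\zeta_i^sV_i$ and $\Sigma_D=\sum_J\zeta_i^sD_i$. Since $V_i$ is nonincreasing and $\sum_{j=i_0}^i\zeta_j^s\ge c\zeta_i^{s+1}$,
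\begin{equation}\label{SV}
n^{s+1}V_{i_0+n}+\sum_J\zeta_i^{s+1}\|w^i\|^2\le C\Sigma_V.
\end{equation}
Separating the pairs with a distance larger than $K$, we find
\begin{equation}\label{split}
|\cE(x^i)|\le C(\|x^i\|^2+Z_i),\qquad Q_i\le C\big(\min\{D_i,X_i\}+Z_i+Z_{i+1}\big).
\end{equation}
By \eqref{Z}, $\sum_J(1+\zeta_i)^sZ_i\le C2^{-i_0}B\le CY$.

Multiply the inequality of Lemma \ref{lem:diss} by $\zeta_i^s$ and sum by parts. The weight vanishes at both ends of $J$. With the Cauchy--Schwarz inequality and \eqref{SV} we obtain
\begin{equation}\label{SD}
\Sigma_D\le C\sum_J(1+\zeta_i)^{s-1}|\cE(x^i)|+C\sum_J\zeta_i^s\|m^i\|\|w^i\|\le CY+C\sqrt{Y\Sigma_V}.
\end{equation}
Next multiply \eqref{cut} by $\zeta_j^s$ and sum over $i_0<j\le i_0+n-2$. Since $\zeta_j\le\zeta_i+j-i$ for $j\ge i$, we have $\sum_{j\ge i}\rho^{j-i}\zeta_j^s\le C(1+\zeta_i^s)$. Therefore
\[
\Sigma_V\le C\sum_{i=i_0}^{i_0+n-2}(1+\zeta_i^s)\big(\|w^i\|^2+Q_i+\kappa X_i\big)+CX_{i_0+1}\le C\Big(Y+\Sigma_D+\sum_J\zeta_i^s\|w^i\|^2\Big).
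\]
Here we used $\kappa\zeta_i\le3$ and \eqref{split}, with $X_i$ for $i=i_0$ and with $D_i$ otherwise. By H\"older's inequality and \eqref{SV}, the last sum is at most $C\Sigma_V^{s/(s+1)}Y^{1/(s+1)}$. Inserting \eqref{SD} and applying Young's inequality gives $\Sigma_V\le CY$, and then $\Sigma_D\le CY$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
Note that $t_j/\sqrt\gamma=\kappa j$ and $L+n+\ell\le C/\kappa$. We take $\tau$ so large that $\tau/\kappa\ge L+n+\ell$. We may assume $M\ge\tau/\kappa$, and then $M'\ge L+n$. Let $B_1=B+\kappa^{2/q}\le h^{2/q}R^2$.

\emph{The first window.} Apply Lemma \ref{lem:cacc} with $i_0=L$. By Lemma \ref{lem:layer}, $\sum_J\|w^i\|^2\le CB$. The same lemma gives $\|x^i\|^2\le C(B+1)$ at the two ends of $J$, and $\|x^i\|^2\le C(B+D_i^{2/(q+2)})$ in between. Since $s-1=2s/(q+2)$,
\[
Y\le C(n^sB+1)+C\sum_J(\zeta_i^sD_i)^{2/(q+2)}.
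\]
By Young's inequality, the last sum can be absorbed in \eqref{cacc} at the price of a term $Cn$. Hence
\[
V_{L+n}\le C\big(B/n+n^{-s}\big)\le C\kappa B_1.
\]

\emph{The later windows.} Let $i_0=L+\nu n\le M'-n$ with $\nu\ge1$. As $\kappa n\ge1$, we have $Y\le n^{s+1}(V_{i_0}-V_{i_0+n})+2^{-\nu}B$. So \eqref{cacc} gives
\[
V_{i_0+n}\le C(V_{i_0}-V_{i_0+n})+C\kappa2^{-\nu}B.
\]
As in the hole-filling argument of \cite{Widman}, we rewrite this as $V_{i_0+n}\le\frac C{C+1}V_{i_0}+\kappa2^{-\nu}B$. By induction, $V_{L+\nu n}\le C\kappa e^{-c\nu}B_1$ whenever $\nu\ge1$ and $L+\nu n\le M'$. For $\tau/\kappa\le j\le M$ take $\nu=\lfloor(j-\ell-L)/n\rfloor$. Then $\nu\ge\max\{1,\kappa j/3-C\}$ and $L+\nu n\le\min\{j,M'\}$, so that
\begin{equation}\label{decay}
V_j\le C\kappa e^{-c\kappa j}B_1.
\end{equation}
Multiplication by $\gamma h^{-1-2/q}$ gives \eqref{main1} for the centered part.

\emph{The pointwise bound.} Let $n\le j\le M-1$ and $\Theta=V_{j-n}/\kappa$. There is $i_1\in[j-n,j)$ with $\cE(x^{i_1})\le\|x^{i_1}\|^2\le\Theta$. Moreover $2\sum_{i=i_1}^{M-2}\|m^i\|\|w^i\|\le\Theta$. By Lemma \ref{lem:diss}, $\cE(x^i)\le2\Theta$ for $j\le i\le M-1$. Euler's identity $\langle G(x),x\rangle=(q+2)W(x)$ now yields
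\[
(q+2)\big(\|x^i\|^2-2\Theta\big)\le\langle x^i,w^i+x^i-x^{i+1}\rangle\le\|x^i\|^2+\|x^i\|\big(\sqrt\Theta+\|x^{i+1}\|\big).
\]
Thus there is $C_2=C_2(q)\ge1$ such that $\|x^i\|^2>C_2\Theta$ implies $\|x^{i+1}\|\ge(1+q/2)\|x^i\|$. If this happens at $i=j$, the growth continues up to time $M-1$. When $M-j\ge\tau\log(1/\kappa)$ with $\tau$ large, that contradicts $\|x^{M-1}\|^2\le\Theta/\kappa$. Hence $\|x^j\|^2\le C_2\Theta$. After enlarging $\tau$, we may apply \eqref{decay} at the index $j-n$. This gives \eqref{main2} for the centered part.

\emph{The mean.} The optimality system for $\xi^i=\E_k\psi^i_k-\bar\psi$ is $\xi^{i+1}-2\xi^i+\xi^{i-1}=\kappa^2\xi^i$ with $\xi^M=\xi^{M-1}$. Its solution is
\[
\xi^i=\frac{\cosh(\beta(M-i-\frac12))}{\cosh(\beta(M-\frac12))}\,\xi^0,\qquad\beta=2\operatorname{arsinh}(\kappa/2)\ge\kappa/2.
\]
So $|\xi^j|\le2e^{-\kappa j/2}R$ for $j<M$. Comparison with the feedback $-\xi^i/\sqrt\gamma$ bounds the remaining cost of the mean by $2\sqrt\gamma|\xi^j|^2$. Adding the two parts proves the theorem.
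\end{proof}

\section{Loss of uniformity for $h\to0^+$ under a perturbation of the kernel}\label{sec:counter}

We now make an orbit of period two attracting. In this section constants may also depend on $\varepsilon$.

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Let $r_*=2^{1/q}$. On a short closed interval around $r_*$ inside $(r_*/\sqrt2,\sqrt2r_*)$, modify $r^{q+1}$ to obtain a $C^1$ function $f$ on $[r_*/\sqrt2,\sqrt2r_*]$ with
\[
f'>0,\qquad f(r_*)=r_*^{q+1}=2r_*,\qquad f'(r_*)=1.
\]
Both functions increase and agree at the ends of the short interval. Hence their ratio lies in $[1-\varepsilon,1+\varepsilon]$ if the interval is short enough. Extend $f$ to an odd function on $\R$ by $f(2r)=2^{q+1}f(r)$. Then $f\in C^1(\R)$ and $c|r|^q\le f'(r)\le C|r|^q$. Define $P(x,y)=f(x-y)/(x-y)$ and $P(x,x)=0$.

(i) As $P$ is symmetric and nonnegative, the feedback $u=-(\psi-\bar\psi)/\sqrt\gamma$ gives $\frac d{dt}\|\psi-\bar\psi\|^2\le-\frac2{\sqrt\gamma}\|\psi-\bar\psi\|^2$. Comparing with this feedback, the remaining cost $V(t)$ of an optimal pair satisfies
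\[
V(t)\le\sqrt\gamma\,\|\psi(t)-\bar\psi\|^2\le-\sqrt\gamma\,V'(t).
\]
The first inequality holds for all $t$ and the second almost everywhere. This implies (i).

(ii) Let $h_\nu=2^{-q\nu}$. For these step sizes the scaling of Section \ref{sec:problem} again leads to \eqref{scaled}, now with $G(x)_k=\E_lf(x_{kl})$. Take
\[
N=N_\nu=\lceil2r_*^24^\nu\rceil,\qquad x^0=(r_*,-r_*,0,\dots,0),\qquad\psi^0=\bar\psi+2^\nu x^0.
\]
Then $\frac12\le\|\psi^0-\bar\psi\|^2\le1$. The map $r-f(r)$ sends $r_*$ to $-r_*$ with derivative zero. So there is $b\in(0,r_*/2)$ such that $|r-f(r)+r_*|\le b/2$ whenever $|r-r_*|\le b$.

We claim that there are $r_1,w_*>0$ with the following property for all large $N$. Every centered trajectory from $x^0$ with $|w^i_k|\le w_*$ for all $i,k$ satisfies
\begin{equation}\label{trap}
|x^i_1-(-1)^ir_*|\le b,\qquad|x^i_2+(-1)^ir_*|\le b,\qquad|x^i_{kj}|\le r_1\quad(k,j\ge3).
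\end{equation}
Assume \eqref{trap} at time $i$. Since the state is centered, $|x^i_k|\le r_1+2b/(N-2)\le2r_1$ for $k\ge3$ and large $N$. For $k=1,2$ this gives
\[
|x^{i+1}_k-x^i_k+f(x^i_k)|\le C(r_1+1/N)+w_*.
\]
For $k,j\ge3$, the bounds on $f'$ and \eqref{el2} give
\[
x^{i+1}_{kj}=(1-\beta)x^i_{kj}+w^i_{kj},\qquad c|x^i_{kj}|^q\le\beta\le C(r_1^q+1/N).
\]
Choose $r_1$ small, then $w_*\le cr_1^{q+1}/2$ small, then $N$ large. The first error is then at most $b/2$, we have $\beta\le1$, and $r-cr^{q+1}$ increases on $[0,r_1]$. Hence \eqref{trap} holds at time $i+1$, and the claim follows by induction.

The claim applies to $w=0$, for which $x^i_k=0$ for $k\ge3$ by symmetry. The cost of this trajectory is at most $8r_*^2\kappa^2M/N$. Therefore the centered part of every optimal control satisfies
\[
|w^i_k|^2\le NV_0\le8r_*^2\kappa^2M=8r_*^2h_\nu T/\gamma.
\]
With $c_1=w_*^2/(8r_*^2)$ and $T\le c_1\gamma/h_\nu$, every optimal trajectory thus obeys \eqref{trap} for all large $\nu$. In particular $|x^i_1|,|x^i_2|\ge r_*/2$, and
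\[
\|\psi^i-\bar\psi\|\ge2^\nu\|x^i\|\ge2^{\nu-1}\|x^0\|=\tfrac12\|\psi^0-\bar\psi\|.\qedhere
\]
\end{proof}

\section{Conclusion}

For the kernels $|x-y|^q$ and step sizes $h\le\sqrt\gamma/2$, the Euler discretization has an exponential turnpike after a waiting time, uniformly in $h$ and $N$. Neither stability of the scheme nor cheap control is needed: the instability can make the optimal value arbitrarily large, but the excess is paid in an initial layer. An arbitrarily small relative change of the kernel can destroy the uniform discrete turnpike while preserving the continuous one.

We have not optimized the constants, and we do not know whether the term $\gamma^{-1/q}$ can be dropped from $R^2$. It also remains open to characterize the unbounded kernels for which the uniform turnpike property is inherited. The proofs suggest that the stability of the orbits of period two is decisive.

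\end{document}
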